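# Floor Raising Without Bins: Optimal Private Synthesis from the Span of Public Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-aware histogram sampling obtains differential privacy (DP) from a public distribution whose small masses have been raised to a common floor. The floor is paid for once per bin, which rules out large or continuous sample spaces. We ask what replaces it when the private distribution lies in the span of $k$ public distributions that may overlap arbitrarily. The answer is a cap on leverage. Every distribution has a pointwise smallest majorant with leverage at most $1/t$, and passing to it adds mass at most $kt$ on any sample space.

Using this majorant as the noise distribution, we construct PubSpan, a pure $\varepsilon$-DP mechanism. From $n$ private records it produces $m$ synthetic records whose joint law is within $O(mk/(n\varepsilon))$ of a fresh sample in total variation. The bound holds for every $k$-dimensional linear family of densities, has no logarithmic factors, and is optimal in the worst case over families. The mechanism also tolerates an unknown amount of misspecification. In contrast, sampling from a fitted member of the family can incur error $\Omega(1/\sqrt{n\log n})$, even for $k=2$ and without privacy.

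## 1. Introduction

Private synthetic data is usually produced with some public knowledge of the domain. Vithana et al. (2026) build this knowledge into the privacy mechanism. Their mechanism, PubMix, samples from $(1-\beta)\bar P_{prv}+\beta P_{nse}$. Here $\bar P_{prv}$ is the private histogram on $d$ bins, and $P_{nse}$ is a *floor-raised* public histogram.

The floor ties the method to the size of the sample space. Some bin has noise mass at most $1/d$, so the privacy of a single output already forces
$$1-\beta\le n(e^\varepsilon-1)/d+n\delta .$$
When $\varepsilon\le1$, $d\gg n\varepsilon$ and $\delta\ll1/n$, the private data receive almost no weight.

Domain knowledge, however, can be low-dimensional even when the sample space is not. Vithana et al. collect $k$ public datasets in order to calibrate a proximity parameter, and they name mixture models as a possible extension. This suggests the following question.

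> If the private distribution is close to a combination of $k$ public distributions, what should floor raising mean, and can $k$ take the place of $d$?

If the public distributions have disjoint supports, they act as $k$ bins. If they overlap, a record does not reveal its component, and there is no histogram to perturb. We show that overlap nevertheless costs at most a constant factor. Our contributions are:

- **A floor for every linear family.** We define floor raising through leverage. The raised density is canonical, reduces to $\max\{q,t\}$ for histograms, and adds mass at most $kt$ (Theorem 4.2).
- **An optimal mechanism.** PubSpan attains joint error $\alpha$ from $O(mk/(\alpha\varepsilon))$ records under pure DP. It needs no assumption on smoothness, separation, density ratios or the sample space (Theorem 4.6). No uniformly better rate is possible (Theorem 4.7).
- **A reason to leave the family.** Mechanisms that sample from a fitted member of the family can need nearly $1/\alpha^2$ records (Proposition 4.8).

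### 1.1 Related Work

**DP sampling** was introduced by Raskhodnikova et al. (2021), who showed that one sample on $k$ symbols costs $\Theta(k/(\alpha\varepsilon))$ records. Bi et al. (2026) found the leading constant for small $\varepsilon$. For $m$ jointly accurate samples on $k$ symbols, Cheu and Nayak (2024) obtained $O(m^2k/(\alpha\varepsilon))$ under pure DP and $O(mk\log(1/\delta)/(\alpha\varepsilon^2))$ under approximate DP, with a lower bound of $\Omega(\sqrt m\,k/(\alpha\varepsilon))$. They require exactly independent outputs, and they propose joint accuracy alone, our criterion, for further study. Zare Moayedi et al. (2026) determine the Gaussian rate up to logarithms. These results concern particular models, whereas ours covers all finite-dimensional linear families.

**Private learning** applies to general classes through hypothesis selection (Bun et al., 2019) or the reduction of Afzali et al. (2026). Chen et al. (2026) privately choose mixtures of public datasets for training. Learning to accuracy $\alpha$ requires $\Omega(k/\alpha^2)$ records already for histograms, so it cannot give our dependence on $\alpha$.

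**Changes of density** for subspaces of $L_1$ go back to Lewis (1978). Our floor is a version of the Lewis density constrained to lie above a given distribution. Its existence proof adapts the contraction argument of Cohen and Peng (2015).

**Robust estimation and bias correction** supply the other ingredients. Our first stage is an exponential mechanism (McSherry and Talwar, 2007) shaped like the $\rho$-posterior of Baraud and Birgé (2020), with the test statistic of Suresh (2021). Non-private estimation of mixtures of arbitrary known densities is studied by Compton et al. (2026). Our second stage follows the classical idea of a one-step correction, and realizes it by skew-symmetric selection (Azzalini, 1985).

## 2. Problem Formulation

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space. We identify distributions with their densities, omit $d\mu$ from integrals, and set $0/0=0$. The private dataset $D_{prv}=(x_1,\dots,x_n)$ is drawn i.i.d. from a density $P$. A mechanism outputs $D_{syn}\in\mathcal X^m$.

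Throughout, $0<\varepsilon\le1$, and $c,C$ denote positive universal constants. We write $|\cdot|$ for the Euclidean norm and $h^2(P,q)=\int(\sqrt P-\sqrt q)^2\le\|P-q\|_1$.

**Privacy constraint:** For all datasets that differ in one record and all events $E$, we require
$$\mathbb P(D_{syn}\in E)\le e^\varepsilon\,\mathbb P(D'_{syn}\in E)+\delta .$$
Our mechanism satisfies this with $\delta=0$, whatever the source of the data.

**Utility:** The error at $P$ is
$$\mathrm{err}(P)=\mathrm{TV}\big(\mathrm{Law}(D_{syn}),\,P^{\otimes m}\big),$$
where the law includes the randomness of $D_{prv}$. This bounds how well any analysis can distinguish $D_{syn}$ from fresh data. Vithana et al. instead measure the distance from the sampling distribution to the empirical distribution. We depart from that choice because it equals one for every continuous sampling distribution.

**The admissible set:** Let $a:\mathcal X\to\mathbb R^k$ be a public function whose coordinates are integrable and linearly independent in $L_1(\mu)$. Let $V$ be their span, and define
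$$\mathcal Q=\Big\{p\in V:\ p\ge0\text{ everywhere},\ \int p=1\Big\},\qquad \mathcal B_\gamma=\Big\{P:\ \min_{p\in\mathcal Q}\mathrm{TV}(P,p)\le\gamma\Big\}.$$
The set $\mathcal Q$ is compact and convex, and we assume that it is nonempty. If $a$ lists $k$ public densities, then $\mathcal Q$ contains all their mixtures. For $k=1$, $\mathcal B_\gamma$ is the admissible set of Vithana et al.

**The design problem:** Given $a,n,m,\varepsilon$, we seek a private mechanism that minimizes $\sup_{P\in\mathcal B_\gamma}\mathrm{err}(P)$.

## 3. Main Results: Overview and Intuition

### 3.1 Technical overview

> **The floor is a leverage cap (details in Theorem 4.2):** For every density $q$ and every $t>0$, there is a pointwise smallest $w\ge q$ whose leverage is at most $1/t$. It has mass at most $1+kt$.

**Intuition:** The leverage of $w$ at $x$ is the largest value of $(f(x)/w(x))^2$ over $f\in V$ with $\int f^2/w\le1$. It measures the influence of a record at $x$ on a weighted least-squares fit. For histograms it equals $1/w(x)$, so capping leverage is the same as imposing a floor. In general, leverage integrates to $k$ against $w$. Hence the region where the cap binds has mass at most $kt$, however many points it contains.

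> **One private bit squares the error (details in Theorem 4.4):** Let $P\in\mathcal Q$, and let $q$ be any reference density. Draw two candidate datasets from the floor-raised $q$, and let the private data bias a coin that chooses between them. The error is $O\big(m\,h^2(P,q)+mk/(n\varepsilon)\big)$.

**Intuition:** Sampling directly from $q$ can have error of order $\sqrt m\,h(P,q)$. The leading part of this error is linear in $P$, so the private data estimate it without bias. The coin cancels this part, leaving a quadratic remainder. A floor $t$ distorts the candidates by $mkt$. It also limits the influence of each record, so the coin can be used privately except with probability about $mk/(tn^2\varepsilon^2)$. These costs balance at $t=1/(n\varepsilon)$.

It remains to find a private reference with $h^2(P,q)=O(k/(n\varepsilon))$. Theorem 4.5 obtains one using only the convexity and dimension of $\mathcal Q$.

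**Algorithm 1: PubSpan**

**Input:** private data, public function $a$, and parameters $m,\varepsilon$.

1. Use the first $\lceil n/2\rceil$ records to draw a reference $q\in\mathcal Q$ (Theorem 4.5).
2. Floor-raise and normalize $q$ to obtain $P_{nse}$ (Definition 4.3).
3. Draw two independent datasets $Y,Y'\sim P_{nse}^{\otimes m}$.
4. Use the remaining records to select one of them (Definition 4.3), and **return** it.

### 3.2 Beyond Exact Mixtures

The coordinates of $a$ need not be densities. Besides Gaussian mixtures with known components, the results cover splines with fixed knots and polynomial densities. For densities of degree $r$ on $\{\pm1\}^b$, we have $k\le(b+1)^r$, while the histogram has $2^b$ bins.

When $P\notin\mathcal Q$, records in a heavily raised region could distort the correction everywhere else. We therefore use a geometric sequence of floors, and compute the correction at each point from the highest floor that leaves the point unraised.

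## 4. Main Results: Technical Details

**Definition 4.1 (Leverage).** A *weight* is an integrable function $w\ge0$ with $|a|\le Kw$ everywhere for some finite $K$. Define
$$G_w=\int\frac{aa^\top}{w},\qquad \phi_w=\frac{G_w^{-1/2}a}{w}.$$
The *leverage* of $w$ at $x$ is $|\phi_w(x)|^2$.

The matrix $G_w$ is finite and positive definite. Substitution gives
$$\int\phi_w\phi_w^\top\,w=I_k,\qquad \Big\langle\int\phi_w f,\ \phi_w(y)\Big\rangle=\frac{f(y)}{w(y)}\quad(f\in V).\tag{1}$$

**Theorem 4.2 (Floor raising).** *Let $q$ be a density and let $t>0$. Among the weights $w\ge q$ with leverage at most $1/t$ everywhere, there is a pointwise smallest one, $\mathrm{FR}(q,t)$. It is nondecreasing in $t$, and $w=\mathrm{FR}(q,t)$ satisfies*
$$w=\max\Big\{q,\ \sqrt{t\,a^\top G_w^{-1}a}\Big\},\qquad \int_{\{w>q\}}w\le kt .$$

The proof is in App. A. If $a$ lists the indicators of $d$ bins, then $\mathrm{FR}(q,t)=\max\{q,t\}$. This is the floor raising of Vithana et al. before renormalization.

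**Definition 4.3 (Selection step).** The inputs are a density $q$ and $n$ records, where $N:=n\varepsilon\ge mk$. Let $J$ be the largest integer with $4^{J-1}\le N/(mk)$. For $1\le j\le J$, set
$$t_j=4^{J-j}/N,\qquad w_j=\mathrm{FR}(q,t_j),\qquad \phi_j=\phi_{w_j},\qquad R_j=\{w_j>q\}.$$
The sets $R_j$ decrease with $j$. With $R_0=\mathcal X$, partition $\mathcal X$ into $A_j=R_{j-1}\setminus R_j$ for $j<J$, and $A_J=R_{J-1}$. Let $Z=\int w_J$, and define
$$P_{nse}=w_J/Z,\qquad \Phi(x)=\big(\phi_j(x)\big)_{j\le J},\qquad \Psi(y)=Z\big(\mathbf 1_{A_j}(y)\,\phi_j(y)\big)_{j\le J}.$$
Draw $Y,Y'\sim P_{nse}^{\otimes m}$ independently, and compute
$$U=\sum_{l=1}^m\big(\Psi(Y_l)-\Psi(Y'_l)\big),\qquad \xi=\frac1n\sum_{i=1}^n\langle\Phi(x_i),U\rangle .$$
If $|U|\le\sqrt N/6$, let $\sigma$ be $\xi$ clipped to $[-\frac12,\frac12]$. Otherwise let $\sigma=0$. Output $Y$ with probability $(1+\sigma)/2$, and output $Y'$ otherwise.

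**Theorem 4.4 (Error of the selection step).** *For every fixed density $q$, the selection step is $\varepsilon$-DP. For every $P\in\mathcal B_\gamma$, it satisfies*
$$\mathrm{err}(P)\le Cm\Big(h^2(P,q)+\frac{k}{n\varepsilon}+\gamma\sqrt k\,J\Big).$$

The proof is in App. B. If a good public reference is available, the private data therefore need to determine only one bit. Otherwise, we choose the reference privately. For $p,p'\in\mathcal Q$, define
$$T(p,p')=\sum_{i=1}^n\frac{p'(x_i)-p(x_i)}{p'(x_i)+p(x_i)},\qquad S(p)=\sup_{p'\in\mathcal Q}T(p,p').$$

**Theorem 4.5 (Private reference).** *Draw $q\in\mathcal Q$ with density proportional to $\exp(-\varepsilon S(q)/32)$ with respect to Lebesgue measure on the affine hull of $\mathcal Q$. This mechanism is $\varepsilon$-DP, and for every $P$,*
$$\mathbb E\,h^2(P,q)\le C\Big(\min_{p\in\mathcal Q}h^2(P,p)+\frac{k}{n\varepsilon}\Big).$$

The proof is in App. C. Combining the two stages gives the main result.

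**Theorem 4.6 (Guarantee for PubSpan).** *For every sample space and every $k$-dimensional family, PubSpan is $\varepsilon$-DP. Simultaneously for all $\gamma\ge0$,*
$$\sup_{P\in\mathcal B_\gamma}\mathrm{err}(P)\le C\left(\frac{mk}{n\varepsilon}+m\gamma\sqrt k\,\log\Big(2+\frac{n\varepsilon}{mk}\Big)\right).$$

*Proof.* If $\lfloor n/2\rfloor\varepsilon<mk$, the bound is trivial, and we let the mechanism return a fixed dataset. Otherwise, each record enters only one stage. The first stage is $\varepsilon$-DP, and the second is $\varepsilon$-DP for every $q$, so their composition is $\varepsilon$-DP.

The reference $q$ is independent of the second half of the data. Apply Theorem 4.4 conditionally on $q$, and average using the convexity of total variation. Then apply Theorem 4.5, noting that $\min_ph^2(P,p)\le2\gamma$. ∎

The next two results are proved in App. D.

**Theorem 4.7 (Optimality).** *Let $k\ge2$ and $\mathcal X=\{0,1,2,\dots\}$. Let $V$ be spanned by the point masses at $0,\dots,k-1$. Every $(\varepsilon,\delta)$-DP mechanism with $\delta\le m/(500n)$ satisfies*
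$$\sup_{P\in\mathcal B_\gamma}\mathrm{err}(P)\ge c\,\min\Big\{1,\ \frac{mk}{n\varepsilon}+m\gamma\Big\}.$$

Thus, for $\gamma=0$, the minimax error of the hardest $k$-dimensional family is $\Theta(\min\{1,mk/(n\varepsilon)\})$. Up to a universal constant, **no linear family is harder to sample privately than the histogram of the same dimension**.

The floor-raised density generally lies outside $\mathcal Q$. Some departure from $\mathcal Q$ is necessary.

**Proposition 4.8 (Cost of staying in the family).** *For every $n\ge4$, there is a family with $k=2$ for which the following holds. Every procedure, private or not, that chooses $\hat p\in\mathcal Q$ from the data and samples $D_{syn}$ from $\hat p$ has*
$$\sup_{P\in\mathcal Q}\mathrm{err}(P)\ge c/\sqrt{n\log n}.$$

## 5. Conclusion

Floor raising is the histogram case of a leverage cap, whose cost depends on linear dimension and not on the number of bins. Together with a private reference and one private bit, this cap yields the optimal worst-case rate $mk/(n\varepsilon)$ over all linear families.

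**Limitations and future work:** The misspecification terms in Theorems 4.6 and 4.7 differ by $\sqrt k$ times a logarithm, and we do not know whether this gap is necessary. Particular families may admit faster rates. The outputs are close to independent but not exactly independent. The mechanism requires density evaluations, the integrals $G_w$, and a sample from a log-concave distribution on $\mathcal Q$. We have not optimized constants, analyzed running time, or run experiments.

## A. Proof of Theorem 4.2

For a weight $w$, define $F(w)=\max\{q,(t\,a^\top G_w^{-1}a)^{1/2}\}$. Let $\mathcal W$ be the set of measurable functions bounded above and below by positive multiples of $w_0=\max\{q,|a|\}$. Its elements are weights, and $F$ maps every weight into $\mathcal W$. The set $\mathcal W$ is complete in the metric $\sup_{\{w_0>0\}}|\log(w/w')|$.

If two weights satisfy $w\le Kw'$ with $K\ge1$, then $G_w\succeq G_{w'}/K$. Therefore
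$$w\le Kw'\quad\Longrightarrow\quad F(w)\le\sqrt K\,F(w').\tag{2}$$
Hence $F$ is a $\frac12$-contraction on $\mathcal W$, and it has a unique fixed point $w$.

A weight $w'$ satisfies the two constraints in the theorem exactly when $w'\ge F(w')$. In particular, $w$ is feasible. For any feasible $w'$, we have $w\le KF(w')\le Kw'$ for some $K\ge1$. By (2),
$$w=F(w)\le\sqrt K\,F(w')\le\sqrt K\,w'.$$
Iterating gives $w\le w'$, so $w$ is the smallest feasible weight.

A weight that is feasible for $t'\ge t$ is also feasible for $t$, which proves monotonicity. Finally, the leverage equals $1/t$ on $\{w>q\}$, and $\int|\phi_w|^2w=k$ by (1). Thus $\int_{\{w>q\}}w\le kt$. ∎

## B. Proof of Theorem 4.4

We first bound the features and prove privacy. We then compare the output law with the first-order expansion of a product distribution around $P_{nse}^{\otimes m}$.

Write $\nu=P_{nse}$, $w=w_J$, $H=h^2(P,q)$ and $\lambda=mk/N$. The choice of $J$ gives
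$$t_1>\frac1{4mk},\qquad J^2\lambda\le J^24^{1-J}\le1 .$$
Theorem 4.2 gives $1\le Z\le1+k/N\le2$, together with
$$w_j=w\ \text{ on }A_j,\qquad \int_{A_j}w\le\int_{R_{j-1}}w_{j-1}\le4kt_j\quad(j\ge2).\tag{3}$$
The first identity holds for every $j$, because $q\le w\le w_j=q$ on $A_j$ when $j<J$. We will also use the pointwise inequality
$$P\le2q+2(\sqrt P-\sqrt q)^2.\tag{4}$$

**Lemma B.1.** *Define $\|z\|_q^2=\int\langle\Phi,z\rangle^2q$. Then:*

1. $|\Phi|^2\le2N$ *everywhere, and* $\int|\Phi|^4P\le8kN+8N^2H$.
2. $\mathbb E\,UU^\top\preceq4mI$.
3. $\mathbb E|U|^4\le CN^2\lambda$ *and* $\mathbb E\|U\|_q^4\le CN^2\lambda$.
4. $\mathbb E|\langle\Phi(x),U\rangle|\le4m\sqrt k\,J$ *for every* $x$.

*Proof.* (1) We have $|\Phi|^2\le\sum_j1/t_j\le2N$. The leverage cap and equation (1) give $\int|\phi_j|^4w_j\le k/t_j$. Since $q\le w_j$, Minkowski's inequality yields
$$\int|\Phi|^4q\le\Big(\sum_j\sqrt{k/t_j}\Big)^2\le4kN.$$
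Now apply (4).

(2) The matrix $\int\Psi\Psi^\top\nu$ is block diagonal, with blocks $Z\int_{A_j}\phi_j\phi_j^\top w_j\preceq2I_k$. Moreover, $\mathbb E\,UU^\top=2m\,\mathrm{Cov}_\nu(\Psi)$.

(3) Taking traces gives $\int|\Psi|^2\nu\le2Jk$. Also, $\int|\Psi|^4\nu\le Z^3\sum_jk/t_j\le16kN$. At most one block of $\Psi(y)$ is nonzero, so $q\le w_j$ and equation (1) imply $\|\Psi(y)\|_q\le|\Psi(y)|$.

For centered i.i.d. vectors $D_l$ and any seminorm induced by a positive semidefinite form,
$$\mathbb E\Big\|\sum_{l=1}^mD_l\Big\|^4\le m\,\mathbb E\|D_1\|^4+3m^2\big(\mathbb E\|D_1\|^2\big)^2 .$$
Both fourth moments are therefore at most
$$C(mkN+m^2J^2k^2)=CN^2(\lambda+J^2\lambda^2)\le2CN^2\lambda.$$

(4) By part 2, the first block contributes at most $\sqrt{4m/t_1}\le4m\sqrt k$. By Cauchy–Schwarz and equations (1) and (3), a block $j\ge2$ contributes at most
$$2m\int_{A_j}|\langle\phi_j(x),\phi_j\rangle|\,w\le2m\,|\phi_j(x)|\sqrt{4kt_j}\le4m\sqrt k .\qquad∎$$

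**Privacy.** Fix $Y,Y'$, which are independent of the records. If $|U|>\sqrt N/6$, the coin ignores the records. Otherwise, replacing one record changes $\xi$ by at most
$$\frac{2\sqrt{2N}}{n}\cdot\frac{\sqrt N}{6}\le\frac\varepsilon2 .$$
Each selection probability is at least $1/4$ and changes by at most $\varepsilon/4$. The likelihood ratio is thus at most $1+\varepsilon\le e^\varepsilon$.

**Utility.** Choose $p\in\mathcal Q$ with $\mathrm{TV}(P,p)\le\gamma$. Since $w$ is a weight, $p$ vanishes wherever $\nu$ does. Set $u=p/\nu-1$ and $\rho=h(p,\nu)$. We have $h^2(q,\nu)\le\|q-\nu\|_1\le2(Z-1)\le2k/N$, so the triangle inequality gives
$$\rho^2\le3(2\gamma+H+2k/N).\tag{5}$$

**Lemma B.2.** *Let $\xi_0=\sum_l(u(Y_l)-u(Y'_l))$. Then*
$$\mathbb E\Big|\prod_l(1+u(Y_l))-1-\sum_lu(Y_l)\Big|\le5m\rho^2,\qquad \mathbb E\big(|\xi_0|-\tfrac14\big)_+\le10m\rho^2 .$$

*Proof.* Let $v=\sqrt{p/\nu}-1$. Then $u=2v+v^2$, $\mathbb E_\nu v^2=\rho^2$ and $\mathbb E_\nu v=-\rho^2/2$. Write $v_l=v(Y_l)$ and $\Pi_l=\prod_{i\le l}(1+v_i)$. Independence gives
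$$\mathbb E(\Pi_l-1)^2=2-2(1-\rho^2/2)^l\le\min\{2,l\rho^2\}.$$
The expression inside the first absolute value equals
$$(\Pi_m-1)^2-\sum_lv_l^2+2\sum_l(\Pi_{l-1}-1)\Big(v_l+\frac{\rho^2}2\Big)-\rho^2\sum_l(\Pi_{l-1}-1).$$
The first two terms each have $L_1$ norm at most $m\rho^2$. The third is a sum of martingale differences, with second moment at most $4\sum_l(l-1)\rho^4\le2m^2\rho^4$. The fourth has $L_1$ norm at most $\sqrt2\,m\rho^2$. The total is at most $(2+2\sqrt2)m\rho^2\le5m\rho^2$.

For the second claim, split $\xi_0$ according to $u=2v+v^2$. The part from $2v$ has second moment at most $8m\rho^2$. The part from $v^2$ has $L_1$ norm at most $2m\rho^2$. Now use $(|s+s'|-\frac14)_+\le s^2+|s'|$. ∎

Since $w_j=w$ on $A_j$, equation (1) gives $\langle\int\Phi p,\Psi(y)\rangle=p(y)/\nu(y)$. Hence $\xi=\xi_0+\xi_1+\xi_2$, where
$$\xi_1=\Big\langle\frac1n\sum_i\Phi(x_i)-\int\Phi P,\ U\Big\rangle,\qquad \xi_2=\Big\langle\int\Phi\,(P-p),\ U\Big\rangle .$$
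Let $\chi=\mathbf 1\{|U|\le\sqrt N/6\}$.

**Lemma B.3.** $\mathbb E\big[\chi\,(|\xi_1|-\frac14)_+\big]\le C(\lambda+mH)$.

*Proof.* Define the following functions of $U$:
$$s^2=\frac1n\int\langle\Phi,U\rangle^2P,\qquad \kappa=\frac1{n^3}\int\langle\Phi,U\rangle^4P,\qquad b=\frac1n\int\langle\Phi,U\rangle^2(\sqrt P-\sqrt q)^2 .$$
Given $U$, the variable $\xi_1$ is a centered i.i.d. average. Its second moment is at most $s^2$, and its fourth moment is at most $3s^4+16\kappa$. Since $(|z|-\frac14)_+\le\min\{z^2,64z^4\}$,
$$\mathbb E\big[(|\xi_1|-\tfrac14)_+\,\big|\,U\big]\le C\min\{s^2,s^4\}+C\kappa .$$
By (4), $s^2\le4\max\{\|U\|_q^2/n,\ b\}$. Consequently,
$$\min\{s^2,s^4\}\le16\|U\|_q^4/n^2+4b .$$
Lemma B.1 and $N\le n$ give $\mathbb E\|U\|_q^4/n^2\le C\lambda$ and $\mathbb Eb\le8mH$.

For the remaining term, $\chi\langle\Phi,U\rangle^4\le\frac N{36}|\Phi|^2\langle\Phi,U\rangle^2$. Parts 1 and 2 of Lemma B.1 then give
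$$\mathbb E[\chi\kappa]\le\frac{mN}{9n^3}\int|\Phi|^4P\le\lambda+mH .\qquad∎$$

We now assemble the bound. Swapping $Y$ and $Y'$ changes the sign of $\sigma$. The output therefore has density $1+\mathbb E[\sigma\mid Y=y]$ with respect to $\nu^{\otimes m}$, where the expectation is over $Y'$ and the records.

Because $\mathbb E_\nu u=0$ and $\mathbb E[\xi_1\mid Y,Y']=0$,
$$\mathbb E[\xi_0+\chi\xi_1\mid Y]=\sum_lu(Y_l).$$
The density of $p^{\otimes m}$ with respect to $\nu^{\otimes m}$ is $\prod_l(1+u(y_l))$. Jensen's inequality and Lemma B.2 thus yield
$$\|\mathrm{Law}(D_{syn})-p^{\otimes m}\|_1\le5m\rho^2+\mathbb E|\sigma-\xi_0-\chi\xi_1| .$$
Clipping is 1-Lipschitz. Considering $\chi=0$ and $\chi=1$ separately, we obtain
$$|\sigma-\xi_0-\chi\xi_1|\le(1-\chi)+\big(|\xi_0|-\tfrac14\big)_++\chi\big(|\xi_1|-\tfrac14\big)_++|\xi_2| .$$
The four expectations are bounded as follows:

- The first is at most $C\lambda$, by Markov's inequality and Lemma B.1(3).
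- The second is at most $10m\rho^2$, by Lemma B.2.
- The third is at most $C(\lambda+mH)$, by Lemma B.3.
- The fourth is at most $8m\gamma\sqrt k\,J$, by Lemma B.1(4) and $\|P-p\|_1\le2\gamma$.

Combining these bounds with (5) and $\mathrm{TV}(p^{\otimes m},P^{\otimes m})\le m\gamma$ proves the theorem. ∎

## C. Proof of Theorem 4.5

Let $\eta=\varepsilon/32$ and $L=n\eta$. Replacing one record changes $S$ by at most 2, so the mechanism is $4\eta$-DP. The statistic $T(p,p')$ is bounded, antisymmetric, convex in $p$ and concave in $p'$. These properties also hold at zeros of the densities, under the convention $0/0=0$.

**Lemma C.1.** *Let $p,p'\in\mathcal Q$ and $r=h(P,p)$. For $0<s\le1/16$,*
$$\mathbb E\,T(p,p')\ge-n\big(5r^2+2h^2(p,p')\big),\qquad \mathbb E\,e^{sT(p,p')}\le e^{ns(6r^2-h^2(p,p')/8)} .$$

*Proof.* Put $g=(p'-p)/(p'+p)$ and $\Delta=\int g^2(p+p')$. Then $h^2(p,p')\le\Delta\le2h^2(p,p')$ and $\int gp=-\Delta/2$. Write
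$$P-p=(\sqrt P-\sqrt p)^2+2\sqrt p\,(\sqrt P-\sqrt p).$$
Using $|g|\le1$ and Cauchy–Schwarz,
$$|\mathbb E_Pg+\Delta/2|\le r^2+2r\sqrt\Delta\le5r^2+\Delta/4 .$$
This proves the first claim. Inequality (4), with $p$ in place of $q$, gives $\mathbb E_Pg^2\le2\Delta+2r^2$. The second claim follows from $e^{sg}\le1+sg+s^2g^2$ and independence. ∎

Below, integrals in $dz$ are over $\mathcal Q$. Define $\Lambda_p(s)=\int e^{-sh^2(p,z)}dz$, and let $\pi_p$ be the distribution on $\mathcal Q$ with density proportional to $e^{-Lh^2(p,\cdot)}$.

**Lemma C.2.** *For $p\in\mathcal Q$, $K\ge1$ and bounded measurable $f$,*
$$\Lambda_p(L/K)\le K^k\Lambda_p(L),\qquad L\,\mathbb E_{z\sim\pi_p}h^2(p,z)\le2k,\qquad \log\int e^{f}dz\ge\log\Lambda_p(L)+\mathbb E_{\pi_p}f .$$

*Proof.* The map $z\mapsto p+(z-p)/K$ sends $\mathcal Q$ into itself and has Jacobian at least $K^{-k}$. By convexity, it divides $h^2(p,z)$ by at least $K$. A change of variables gives the first claim.

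For the second, Jensen's inequality gives $\exp(\frac L2\mathbb E_{\pi_p}h^2(p,z))\le\Lambda_p(L/2)/\Lambda_p(L)\le2^k$. For the third, apply Jensen's inequality to $\int e^fdz\ge\Lambda_p(L)\,\mathbb E_{\pi_p}e^f$. ∎

**Lemma C.3.** *For every fixed $p\in\mathcal Q$, we have $\eta\,\mathbb ES(p)\le17L\,h^2(P,p)+7k$.*

*Proof.* Concavity gives $2T(p,\frac{p'+z}2)\ge T(p,p')+T(p,z)$. Multiply by $\eta$, exponentiate, integrate over $z$, and take the supremum over $p'$. This gives
$$\int e^{2\eta T(p,z)}dz\ge2^{-k}e^{\eta S(p)}\int e^{\eta T(p,z)}dz .\tag{6}$$
Let $r=h(P,p)$. Jensen's inequality and Lemmas C.1 and C.2 imply
$$\mathbb E\log\int e^{2\eta T(p,z)}dz\le12Lr^2+\log\Lambda_p(L/4)\le12Lr^2+k\log4+\log\Lambda_p(L),$$
$$\mathbb E\log\int e^{\eta T(p,z)}dz\ge\log\Lambda_p(L)-5Lr^2-4k .$$
Take logarithms in (6) and use $4+\log8\le7$. ∎

Now fix $p_0\in\mathcal Q$. Let $r_0=h(P,p_0)$ and $W=\int e^{-\eta S(z)}dz$. Since $h^2(P,z)\le2r_0^2+2h^2(p_0,z)$, Lemmas C.2 and C.3 give
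$$\mathbb E\log W\ge\log\Lambda_{p_0}(L)-34Lr_0^2-75k .$$
Antisymmetry implies $-S(z)\le T(p_0,z)$. Applying Jensen's inequality conditionally on the data,
$$\frac L{16}\,\mathbb E\big[h^2(p_0,q)\mid D_{prv}\big]\le\log\int e^{\eta T(p_0,z)+Lh^2(p_0,z)/16}dz-\log W .$$
By Lemmas C.1 and C.2, the first term on the right has expectation at most
$$6Lr_0^2+\log\Lambda_{p_0}(L/16)\le6Lr_0^2+3k+\log\Lambda_{p_0}(L).$$
Therefore $\mathbb E\,h^2(p_0,q)\le16(40r_0^2+78k/L)$. The triangle inequality and minimization over $p_0$ complete the proof. ∎

## D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 4.7

We use the hidden rare symbols of Raskhodnikova et al. (2021), with test events that involve the whole output. Fix an integer $K\ge1$ and $0<s\le\min\{1/(n\varepsilon),1/(4mK)\}$. For $B\subseteq\{1,\dots,K\}$, let $P_B$ put mass $s$ on each element of $B$ and the remaining mass on $0$. Let $M_B$ be the output law under $P_B$, and let $\alpha=\max_B\mathrm{err}(P_B)$.

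For $i\notin B$, we can turn a dataset from $P_B$ into one from $P_{B\cup\{i\}}$ by changing each $0$ to $i$ independently with probability $s/P_B(0)\le2s$. Given the original dataset, the number $R$ of changes is binomial. Since $(1+2s(e^\varepsilon-1))^n\le e^4$, its conditional moments satisfy
$$\mathbb E\,e^{\varepsilon R}\le e^4,\qquad \mathbb E\,Re^{\varepsilon(R-1)}\le2ns\,e^4 .$$
Group privacy therefore gives, for every event $E$,
$$M_{B\cup\{i\}}(E)\le e^4\big(M_B(E)+2ns\delta\big).\tag{7}$$

Let $E_i$ be the event that one output equals $i$ and all others equal $0$. These events are disjoint. Under $P_B^{\otimes m}$, the event $E_i$ has probability zero if $i\notin B$. If $i\in B$, it has probability at least $ms(1-Ks)^{m-1}\ge\frac34ms$. Hence
$$\sum_{i\notin B}M_B(E_i)\le\alpha,\qquad \sum_{i\in B}M_B(E_i)\ge\tfrac34ms|B|-\alpha .$$
Average over a uniformly random $B$ and apply (7):
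$$\tfrac38mKs-\alpha\le\mathbb E\sum_{i\in B}M_B(E_i)=\mathbb E\sum_{i\notin B}M_{B\cup\{i\}}(E_i)\le e^4(\alpha+Kns\delta).$$
Since $e^4n\delta\le m/8$, we obtain $\alpha\ge mKs/230$.

We apply this bound twice. First take $K=k-1$ and the largest permitted $s$. Then every $P_B$ lies in $\mathcal Q$, and $\alpha\ge c\min\{1,mk/(n\varepsilon)\}$. Next, if $\gamma>0$, take $K\ge n$ and $s=\min\{\gamma,1/(4m)\}/K$. Then every $P_B$ lies in $\mathcal B_\gamma$, and $\alpha\ge c\min\{1,m\gamma\}$. The larger of the two bounds proves the theorem. ∎

### D.2 Proof of Proposition 4.8

On three symbols, let
$$p_\theta=\big(\tfrac12-\theta,\ \tfrac12+(1-n^{-2})\theta,\ n^{-2}\theta\big),$$
and let $V$ be spanned by $p_0$ and $p_{1/2}$. Then $\mathcal Q=\{p_\theta:0\le\theta\le\frac12\}$ and $\mathrm{TV}(p_\theta,p_{\theta'})=|\theta-\theta'|$.

If the procedure samples from $p_{\hat\theta}$, its first output has law $p_{\mathbb E\hat\theta}$. Its worst-case error $\alpha$ therefore satisfies $\mathbb E_0\hat\theta\le\alpha$ and $\mathbb E_\theta\hat\theta\ge\theta-\alpha$.

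Take $\theta=1/\sqrt{n\log n}$, and let $n_1,n_2,n_3$ be the counts of the three symbols. Define
$$E=\big\{n_3=0,\ \ n_2-n_1\le2n\theta+2\sqrt{n\log n}\big\}.$$
A union bound and Hoeffding's inequality give $\mathbb P_\theta(E^c)\le1/(2n)+n^{-2}\le1/n$. On $E$, the likelihood ratio of $p_\theta^{\otimes n}$ to $p_0^{\otimes n}$ is at most $e^{2\theta(n_2-n_1)}\le e^8$. Since $0\le\hat\theta\le\frac12$,
$$\theta-\alpha\le\mathbb E_\theta\hat\theta\le e^8\,\mathbb E_0\hat\theta+\frac1{2n}\le e^8\alpha+\frac\theta2 .$$
Thus $\alpha\ge c/\sqrt{n\log n}$. ∎
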